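# Fitting distributions with minibatch Wasserstein: global convergence and near-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch Wasserstein losses have unbiased gradients, so they can be minimized by stochastic gradient descent. This only leads to stationary points, which can be far from the target at every batch size. We prove global guarantees for the particle scheme of Fatras et al. (2020) with quadratic cost. Suppose the target has a density bounded above and below on a convex body, or on a compact connected manifold of dimension at least five. Then, from every initial configuration in the domain, the expected loss of the last iterate falls to a constant multiple of the global minimum. The constant depends on neither the batch size nor the step size, and polynomially many particles and steps suffice. A weaker rate holds for every compactly supported target. We also bound the long-time error of the noiseless gradient flow, for every such target and every bounded initial density. The main tool is an inequality showing that randomness in a particle's partner can be turned into a decrease of the loss.

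## 1 Introduction

A common way to fit a model $\beta$ to a target $\alpha$ is to draw $m$ samples from each, match the two batches optimally, and move the model samples towards their partners. Minibatch transport of this kind is used to train generative models (Genevay et al., 2018) and drives the particle flows of Fatras et al. (2020). The latter paper identified the objective being minimized, the expected transport cost between two batches, and studied its concentration and gradients.

Unbiased gradients do not tell us what is learned. The objective is not convex in the positions of the samples, and it has stationary configurations that ignore entire directions of the data. The guarantees we know for this loss concern gradients and stationarity (Fatras et al., 2020, 2021; Le, 2026). They leave open whether small-step training approaches the target, even with large batches.

We show that it does. For regular targets, the loss falls to a constant multiple of its global minimum, from any initialization in the domain. No noise is added to the algorithm, and no assumption is made on its trajectory. The reason is that a nearly stationary model with a large loss must have particles whose partners vary widely from batch to batch. We prove that this variability forces near-ties in the assignment problem. The sampling noise of the algorithm breaks these ties in a direction that lowers the loss.

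Section 2 reviews earlier work. Section 3 defines the algorithm, illustrates the difficulty, and states the results for stochastic descent and for the gradient flow. The proofs are in the supplementary material.

## 2 Transport losses and their optimization

**Wasserstein distance.** We write $W_p$ for the Wasserstein distance of order $p$. Minimizing $W_2^2$ over point clouds is a nonconvex problem. Mérigot et al. (2021) obtained error bounds for full-batch descent from well-separated points. Each of their steps solves a transport problem against the whole target.

**Sliced and entropic losses.** Cozzi and Santambrogio (2024) proved that the sliced Wasserstein flow converges to an isotropic Gaussian target from initial laws of finite entropy. For other targets, the sliced loss can have smooth and stable spurious critical points (arXiv:2612.44910). Feng (2026) bounded the long-time error of the Sinkhorn flow between compactly supported laws. None of these results concerns random exact assignments.

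**Minibatch Wasserstein.** The minimizer of a finite-sample Wasserstein loss generally differs from the target (Bellemare et al., 2017), so the natural benchmark is the minimum of the loss. Boïté et al. (2026) study the expected plan between two fixed distributions as $m$ grows. Chalvidal and Vanden-Eijnden (2026) prove descent and stationarity bounds for a related scheme that alternates matching and regression. We rely on an identity of Xu (2026), stated in Section 3.3, which replaces one of the two batches by random weights on the other.

**Borrowed ideas.** Escaping saddles with the intrinsic noise of stochastic gradients appears in Daneshmand et al. (2018), who assume that the noise is correlated with directions of negative curvature. Our Lemma 2 combines a Cheeger inequality for product measures, as in Bobkov and Houdré (1997), with a stationary interpolation in the style of Maurey and Pisier (Pisier, 1986). Lemma 4 is related to the $L^\infty$ estimates of Bouchitté et al. (2007). The use of entropy along the flow follows Cozzi and Santambrogio.

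## 3 Minibatch Wasserstein descent

### 3.1 Notations and definitions

**Notations.** Let $\Omega\subset\mathbb R^d$ be compact and convex. After translation and scaling, it contains $0$ and has diameter less than $1$. All distributions are supported in $\Omega$. We fix a target $\alpha$ and a batch size $m\ge2$, and write $\operatorname{Var}\alpha=\mathbb E|X-\mathbb EX|^2$ for $X\sim\alpha$.

**Definition 1 (Minibatch loss).** Set
$$h(\mathbf x,\mathbf y)=\frac1m\min_{\sigma\in\mathfrak S_m}\sum_{j=1}^m|x_{\sigma(j)}-y_j|^2,\qquad U(\beta)=\mathbb E_{\alpha^{\otimes m}\otimes\beta^{\otimes m}}\,h(\mathbf X,\mathbf Y).$$
We write $U^\star=\inf_\beta U(\beta)$ and $\epsilon^2=U(\alpha)$.

**Definition 2 (Minibatch descent).** Fix $N\ge m$, $k\ge1$ and $0<\eta\le1/k$. The state consists of particles $y_1,\dots,y_N\in\Omega$. Each step draws $k$ independent pairs of batches. A pair consists of $m$ independent points from $\alpha$ and $m$ distinct particles chosen uniformly. Each pair is matched optimally, with any measurable rule for ties, and
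$$y_j\leftarrow y_j+\eta\sum_{x\text{ matched to particle }j}(x-y_j).$$
We denote by $\beta_T$ the empirical distribution of the particles after $T$ steps.

This is the Euler scheme of Fatras et al. (2020, Section 4.2) with time step $k\eta/2$ and independently drawn data points.

**Definition 3 (Dirichlet batch and plan).** Let $Z=(G_i,X_i)_{i\le m}$ consist of independent variables $G_i\sim\operatorname{Exp}(1)$ and $X_i\sim\alpha$. Put
$$S=\sum_iG_i,\qquad D_i=G_i/S,\qquad \nu_Z=\sum_iD_i\delta_{X_i}.$$
The vector $D$ is uniform on the simplex and independent of $S$. A *Dirichlet plan* for $\beta$ is an average $\Pi=\mathbb E\pi_Z$, where $\pi_Z$ couples $\nu_Z$ with $\beta$ and is a measurable function of $(D,\mathbf X)$. It is *optimal* if its quadratic cost equals $U(\beta)$. We also set
$$\rho=\frac1m+\mathbb E\sup_f\int f\,d(\alpha-\nu_Z),$$
where $f$ ranges over convex $1$-Lipschitz functions on $\mathbb R^d$.

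**Definition 4 (Regular distribution).** A distribution $\alpha_\star$ with support $\mathcal M$ is *$\kappa$-regular*, for $\kappa\ge1$, if:

- $\alpha_\star(B(x,2r))\le\kappa\,\alpha_\star(B(x,r))$ for all $x\in\mathcal M$ and $r>0$;
- any $x,x'\in\mathcal M$ are joined by a path in $\mathcal M$ of length at most $\kappa|x-x'|$.

Densities bounded above and below are regular on convex bodies and on compact connected $C^2$ submanifolds.

### 3.2 Illustration on a simple example

Let $\alpha$ be uniform on a centered cube, and place all particles in the hyperplane where the last coordinate vanishes. Optimal assignments can then be chosen without looking at the last coordinate of the data. The expected update is therefore tangent to the hyperplane, and exact gradient descent never leaves it. The loss stays above the variance of the last coordinate for every $m$, although $U^\star\to0$. A global guarantee must use either the sampling noise or the spread of the initial distribution.

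The triangle inequality is not enough for this. If every particle moves a fraction $\eta$ towards a random partner, it gives $\sqrt{U_{\rm new}}\le(1-\eta)\sqrt U+\epsilon$. The resulting error $\epsilon^2/\eta^2$ blows up for small steps.

### 3.3 Basic properties

**Averaging identity (Xu, 2026, Theorem 2).** *Let $\beta$ be any probability measure, let $c_1,\dots,c_m\in L^1(\beta)$, and let $Y_1,\dots,Y_m$ be independent with law $\beta$. Then*
$$\frac1m\,\mathbb E\min_\sigma\sum_jc_{\sigma(j)}(Y_j)=\mathbb E\inf_\pi\int c_i(y)\,d\pi(i,y),$$
*where $\pi$ ranges over couplings of the probability vector $D$ with $\beta$. Atoms and ties are allowed.*

In particular,
$$U(\beta)=\mathbb E\,W_2^2(\nu_Z,\beta).\tag{1}$$
Thus optimal Dirichlet plans exist, and $U$ is convex under mixtures. This convexity does not extend to the particle positions. The next two propositions follow from (1) by standard arguments.

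**Proposition 1 (Comparison).** *For every $\beta$,*
$$W_2^2(\alpha,\beta)\le U(\beta)\le\big(W_2(\alpha,\beta)+\epsilon\big)^2,\qquad \frac{2\operatorname{Var}\alpha}m\le\epsilon^2\le4U^\star .$$

**Proposition 2 (Size of $\rho$).** *We always have $\rho\le1/m+\epsilon$, so $\rho\to0$ as $m\to\infty$. Let $p\ge5$, and suppose that $p=d$ or that $\alpha$ is supported on a compact $C^2$ submanifold of dimension $p$. Then $\rho\le Cm^{-2/p}$, with $C$ depending only on $d$ and the submanifold.*

### 3.4 Global convergence

We allow $\alpha$ to be merely close to a regular distribution $\alpha_\star$, so that finite training sets are covered. Put $\Delta=W_2(\alpha,\alpha_\star)$. In the statements below, $\Theta$ is any of the following quantities whose assumption holds.

| Case | Assumption | $\Theta$ |
|---|---|---|
| (a) | $\alpha_\star$ is $\kappa$-regular with support $\Omega$ | $C_{d,\kappa}\,(U^\star+\Delta^2)$ |
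| (b) | $\alpha_\star$ is $\kappa$-regular | $C_{d,\kappa}\,(\rho+\Delta^2)$ |
| (c) | none | $C\,(d^2\rho)^{1/3}$, with $C$ universal |

**Theorem 1 (Global convergence).** *For every initial configuration in $\Omega^N$ and every $T\ge0$,*
$$\mathbb E\,W_2^2(\alpha,\beta_T)\le\mathbb E\,U(\beta_T)\le\Theta+\Big(1-\frac{\eta^2km}{N}\Big)^T+\frac{6km^2}{\eta N}.$$

The first term is independent of $\eta$, $k$ and $N$. The other two become small with enough steps and particles.

**Corollary 1 (Near-optimality).** *Suppose that $\alpha$ has a density bounded above and below, either on the convex body $\Omega$ or on a compact connected $C^2$ submanifold of dimension $p\ge5$. If*
$$N\ge\frac{km^2}{\eta U^\star}\qquad\text{and}\qquad T\ge\frac N{\eta^2km}\log\frac1{U^\star},$$
*then, from every initial configuration in $\Omega^N$,*
$$\mathbb E\,U(\beta_T)\le C\,U^\star,$$
*where $C$ depends only on $\alpha$. In the manifold case, $U^\star\asymp m^{-2/p}$.*

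No algorithm can improve this value of the loss by more than a constant factor. Since $U^\star\ge\operatorname{Var}\alpha/(2m)$, both $N$ and $T$ can be taken polynomial in $m$, $k$ and $1/\eta$.

**Corollary 2 (Finite training set).** *Let $\alpha_\star$ be as in case (a), and let $\epsilon_\star^2$ be its minibatch loss against itself. Run the algorithm with $\alpha$ equal to the empirical distribution of $n\ge m$ independent samples from $\alpha_\star$. Then*
$$\mathbb E\,W_2^2(\alpha_\star,\beta_T)\le C_{d,\kappa}\Big(\epsilon_\star^2+\frac mn\Big)+2\Big(1-\frac{\eta^2km}{N}\Big)^T+\frac{12km^2}{\eta N}.$$

These results come from a one-step inequality that holds for every distribution, including stationary and singular ones.

**Theorem 2 (Descent inequality).** *Let $(X,Y)$ follow an optimal Dirichlet plan for $\beta$. For $0<\eta\le1$, let $\beta^+$ be the law of $(1-\eta)Y+\eta X$. Then*
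$$U(\beta^+)\le(1-\eta^2)\,U(\beta)+\eta^2\,\Theta.$$
*Since $W_\infty(\beta,\beta^+)\le\eta$, every local minimizer of $U$ for $W_\infty$ has loss at most $\Theta$.*

The proof moves the Dirichlet batch continuously while preserving its law. Over a time $t$, partners change by an amount of order $t$ on average, while the conditional mean of the batch changes only at order $t^2$. A perturbed particle can choose between its old and new partners. This gains a term of order $\eta t$ at a cost of order $t^2$, and we take $t$ to be a large multiple of $\eta$.

### 3.5 Gradient flow

Sampling noise is unnecessary when the model starts from a density. Let $\bar x_\beta(y)$ be the expected partner of $y$ when the other $m-1$ model points are drawn from $\beta$. The Wasserstein gradient flow of $U/2$ is
$$\dot y_\tau=\bar x_{\beta_\tau}(y_\tau)-y_\tau,\qquad\beta_\tau=\operatorname{Law}(y_\tau).\tag{2}$$

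**Theorem 3 (Noiseless flow).** *Let $\alpha$ be arbitrary. Let $\beta_0$ have a bounded density, with relative entropy $H_0$ with respect to the uniform distribution on $\Omega$. Then (2) has a unique global solution with densities bounded locally in time. For a universal constant $C$ and all $T>0$,*
$$\frac1T\int_0^TW_1^2(\alpha,\beta_\tau)\,d\tau\le C\Big(d\rho+\frac{1+\rho H_0}T\Big).$$

For $d\ge5$, the long-time average of the $W_1$ error is therefore at most $C_dm^{-1/d}$, even for discrete or disconnected targets. The proof shows that a slowly moving distribution far from the target must gain entropy quickly. This cannot continue in a bounded domain.

## 4 Conclusion

Minibatch Wasserstein descent minimizes its nonconvex loss globally, up to a constant factor, for the targets of Corollary 1. For arbitrary targets, both the stochastic scheme and the noiseless flow attain errors that vanish as the batch size grows.

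The results concern free particles and the quadratic cost, and do not cover neural parametrizations. We have not proved convergence to an exact minimizer, optimized the constants, or determined the best exponent in case (c).

---

# Supplementary material

**Outline.** Section A.1 proves the basic properties. Section A.2 constructs the moving batch and proves the main inequality. Section A.3 gives the geometric estimates. Sections A.4, A.5 and A.6 prove Theorems 2, 1 and 3 respectively.

## A Formalism and proofs

Optimal plans and potentials are always selected measurably.

### A.1 Basic properties

**Proof of Proposition 1.** By (1), $\epsilon^2=\mathbb EW_2^2(\nu_Z,\alpha)$. Also $\mathbb E\nu_Z=\alpha$. The bounds on $U(\beta)$ follow from Jensen's and Minkowski's inequalities. The cost between two batches is at least the squared distance between their means, so $\epsilon^2\ge2\operatorname{Var}\alpha/m$. The triangle inequality through a batch from $\beta$ gives $\epsilon\le2\sqrt{U(\beta)}$. ∎

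**Proof of Proposition 2.** The first bound follows from $W_1\le W_2$. For the second, we follow Chizat et al. (2020) and Hundrieser et al. (2024). Convex $1$-Lipschitz functions are uniformly Lipschitz and semiconvex in the charts of a finite atlas. By Bronshtein (1976), their logarithmic covering number at scale $s$, in the uniform norm and modulo constants, is at most $Cs^{-p/2}$.

Given $D$, Hoeffding's inequality shows that $f\mapsto\int f\,d(\alpha-\nu_Z)$ has subgaussian increments for the norm $|D|\,\|f\|_\infty$. Moreover $\mathbb E|D|^2=2/(m+1)$. Dudley's bound gives
$$\rho\le\frac1m+C\Big(\delta+m^{-1/2}\int_\delta^1s^{-p/4}\,ds\Big).$$
Take $\delta=m^{-2/p}$. ∎

We will also use the first variation
$$\Phi_\beta(y)=m\,\mathbb E\,h\big(\mathbf X,(y,Y_2,\dots,Y_m)\big),\qquad Y_j\sim\beta .$$
On $\Omega$, the function $h$ is $(2/m)$-Lipschitz in each argument, so $\Phi_\beta$ is $2$-Lipschitz. Differentiating the convex polynomial $s\mapsto U(\beta+s(\gamma-\beta))$ at $0$ gives
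$$\int\Phi_\beta\,d(\gamma-\beta)\le U(\gamma)-U(\beta).\tag{3}$$

**Lemma 1 (Representation).** *Let $\beta=N^{-1}\sum_j\delta_{y_j}$. Match $m$ independent points from $\alpha$ to $m$ particles drawn with replacement, using any measurable optimal rule. The law of a uniformly chosen matched pair is an optimal Dirichlet plan.*

*Proof.* A rule assigning $m$ independent uniform labels from $\{1,\dots,N\}$ to the slots $\{1,\dots,m\}$ has an expected plan, which is an $m\times N$ matrix. There are finitely many deterministic rules. Let $\mathcal K$ be the convex hull of their matrices. Let $\mathcal K'$ be the convex set of matrices $\mathbb E\pi_D$, where $\pi_D$ couples $D$ with the uniform law on labels.

By the averaging identity, every linear functional has the same minimum on $\mathcal K$ and $\mathcal K'$, and both minima are attained. Hence $\mathcal K'\subset\mathcal K$. Each vertex of $\mathcal K$ is the unique minimizer of some linear functional, so it belongs to $\mathcal K'$. Fix a representation $\mathbb E\pi_D$ of each vertex.

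Given $\mathbf X$, the expected plan of our rule lies in $\mathcal K$. Write it as a convex combination of vertices with measurable coefficients, and mix their representations with the same coefficients. This gives a Dirichlet plan, whose cost is $U(\beta)$ by definition of $U$. ∎

### A.2 A moving batch

Take a Poisson process of intensity $1/2$ on $\mathbb R$, and mark each interval between consecutive points with an independent draw from $\alpha$. Let $\zeta(s)$ consist of the distance from $s$ to the nearest point and the mark of the interval containing $s$. This process is stationary and invariant under reflection, and $\zeta(0)\sim\operatorname{Exp}(1)\otimes\alpha$.

Let $R$ be an independent speed, equal to $0$ with probability $1/2$ and otherwise $\operatorname{Exp}(1)$. Thus $\mathbb ER^2=1$. Using $m$ independent copies, define
$$Z^s=\big(\zeta_i(R_is)\big)_{i\le m}=(G_i^s,X_i^s)_{i\le m},\qquad\mu^s=\sum_iG_i^s\delta_{X_i^s},\qquad S^s=\sum_iG_i^s.$$
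We identify $Z^0$ with $Z$. From now on, $t$ is the reciprocal of a positive integer.

**Lemma 2 (Motion and drift).**

1. *Let the $\omega^s$ be independent uniform variables, independent of the process. If $F^s=F(Z^s,\omega^s)$ is integrable and centered, then $\mathbb E|F^0-F^t|\ge\frac t{72}\mathbb E|F^0|$.*
2. *$\mathbb E(S^0-S^t)^2\le mt^2$.*
3. *There are functions $a,b\ge0$, depending on $t$, such that*
$$\mathbb E\big[G_i^t\delta_{X_i^t}\,\big|\,Z\big]=\Big(G_i-\frac{t^2}2+a(G_i)\Big)\delta_{X_i}+b(G_i)\,\alpha.$$
*Their sum $q=a+b$ satisfies $\mathbb Eq(G_i)=t^2/2$ and $\mathbb E[G_iq(G_i)]\le t^2/2$.*

*Proof.* (1) First let $f$ be a bounded function of one coordinate. Let $\mathcal A$ be the event that $R>0$ and that the Poisson point nearest to $0$ lies on its right. It has probability $1/4$ and is independent of $\zeta(0)$.

Condition on $\mathcal A$ and $\zeta(0)=(g,x)$. If $R<g$, then $\zeta(R)=(g-R,x)$. If $R>g$, memorylessness shows that the law of $\zeta(R)$ does not depend on $(g,x)$. The conditional mean of $f(\zeta(R))$ is therefore
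$$M(g,x)=\int_0^ge^{-(g-u)}f(u,x)\,du+e^{-g}c$$
for a constant $c$. In particular, $\partial_gM=f-M$ and $M(0,x)=c$.

Integration by parts against $e^{-g}$ gives $\|M-c\|_2^2=2\langle M-c,f-M\rangle$. Thus $\|M-c\|_2\le2\|f-M\|_2$, and
$$\operatorname{Var}f\le9\|f-M\|_2^2\le36\,\mathbb E\big(f(\zeta(0))-f(\zeta(R))\big)^2.$$

The Markov operator from $\zeta(0)$ to $\zeta(R)$ is self-adjoint by reflection invariance. It is positive semidefinite because $\mathbb P(R=0)=1/2$. By the last display, its norm on centered functions is at most $1-1/72$. The same bound holds for its $m$-fold tensor product, and after adding the independently refreshed variable $\omega$.

Apply this bound to the indicators $\mathbf 1\{F>u\}$ and integrate in $u$. With $F'$ an independent copy of $F^0$, we obtain
$$\mathbb E|F^0-F^1|\ge\tfrac1{72}\mathbb E|F^0-F'|\ge\tfrac1{72}\mathbb E|F^0|.$$
Stationarity and the triangle inequality give $\mathbb E|F^0-F^1|\le t^{-1}\mathbb E|F^0-F^t|$, which proves (1).

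(2) The variables $G_i^t-G_i^0$ are independent, centered, and bounded in absolute value by $R_it$.

(3) Condition on $\zeta(0)=(g,x)$ and move a distance $r\ge0$. The marks of all other intervals have law $\alpha$, which gives the term $b\alpha$. If the interval containing $0$ is $(-u,v)$, the weight carried by its mark is $\min(u+r,v-r)_+$.

With probability $1/2$, we have $v=g\le u$, and this weight is at least $g-r$. Otherwise $u=g$ and $v=g+L$, with $L$ exponential of rate $1/2$, and the weight is at least $g+r-(2r-L)_+$. Since $\mathbb E(2r-L)_+\le r^2$, its mean is at least $g-r^2/2$. Averaging over $r=Rt$ gives $a\ge0$.

Finally, $q(G_i)=\mathbb E[G_i^t\mid G_i]-G_i+t^2/2$. The claims on $q$ follow from $\mathbb EG_i^t=\mathbb EG_i=1$ and $\mathbb E[G_iG_i^t]\le\mathbb EG_i^2$. ∎

For a distribution $\gamma$, let $(\psi_Z,\phi_Z)$ be continuous optimal potentials for $(\nu_Z,\gamma)$, normalized by
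$$\psi_Z(x)=\min_{y\in\Omega}\{|x-y|^2-\phi_Z(y)\},\qquad\int\phi_Z\,d\gamma=0.$$
Kantorovich duality says that
$$\int\psi_Z\,d\nu'\le W_2^2(\nu',\gamma)\quad\text{for all }\nu',\text{ with equality at }\nu'=\nu_Z.\tag{4}$$

A *tilted law* of $Z$ is obtained by replacing one $G_i$ with an independent positive variable of mean at most $1$. The original law is included. Define
$$\mathcal E(\gamma)=\sup\ \mathbb E^*\!\int\psi_Z\,d(\nu_Z-\alpha),$$
where $\mathbb E^*$ ranges over expectations under tilted laws. By (1) and (4),
$$0\le U(\gamma)-W_2^2(\alpha,\gamma)\le\mathcal E(\gamma).\tag{5}$$

**Lemma 3 (Cost of moving).** *We have $\mathbb E\int\psi_Z\,d(\mu^0-\mu^t)\le mt^2\,\mathcal E(\gamma)$.*

*Proof.* Obtain $Z'$ from $Z$ by replacing $X_i$ with an independent copy $X_i'$. By (4), $\int(\psi_Z-\psi_{Z'})\,d(\nu_Z-\nu_{Z'})\ge0$. Dividing by $D_i$ and using the symmetry between $X_i$ and $X_i'$ gives
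$$\mathbb E[\psi_Z(X_i)\mid G]\ge\mathbb E\Big[\int\psi_Z\,d\alpha\,\Big|\,G\Big].$$
Together with Lemma 2(3) and $a\ge0$, this yields
$$\mathbb E\int\psi_Z\,d(\mu^0-\mu^t)\le\frac{t^2}2\sum_i\mathbb E\psi_Z(X_i)-\sum_i\mathbb E\Big[q(G_i)\int\psi_Z\,d\alpha\Big].$$
By (4) and Jensen's inequality,
$$\frac1m\sum_i\mathbb E\psi_Z(X_i)\le\mathbb EW_2^2\Big(\frac1m\sum_i\delta_{X_i},\gamma\Big)\le U(\gamma).$$
The density $2q(G_i)/t^2$ defines a tilted law. Under it, $\nu_Z$ still has mean $\alpha$, so
$$\mathbb E^*\!\int\psi_Z\,d\alpha\ge\mathbb E^*W_2^2(\nu_Z,\gamma)-\mathcal E(\gamma)\ge W_2^2(\alpha,\gamma)-\mathcal E(\gamma).$$
The total is at most $\frac{mt^2}2\big(U(\gamma)-W_2^2(\alpha,\gamma)+\mathcal E(\gamma)\big)$. Apply (5). ∎

The next inequality is the main step. It measures how much a random perturbation of the particles gains from being rematched.

**Proposition 3 (Gain from a perturbation).** *Let $(X,Y)$ follow a Dirichlet plan, and put $\bar x(Y)=\mathbb E[X\mid Y]$. Given $Y$, let $\tilde Y,\tilde Y'\in\Omega$ be identically distributed, with $X,\tilde Y,\tilde Y'$ conditionally independent. Let $\gamma$ be the law of $\tilde Y$, and set $\Lambda=\langle X-\bar x(Y),\tilde Y-\tilde Y'\rangle$. Then*
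$$U(\gamma)\le\mathbb E|X-\tilde Y|^2-\frac t{144}\mathbb E|\Lambda|+\frac t{\sqrt{2m}}\,\mathbb E\sqrt{\mathbb E[\Lambda^2\mid Y]}+\frac{t^2}2\mathcal E(\gamma).$$

*Proof.* Take the process independent of $(Y,\tilde Y,\tilde Y')$. Using $\omega^s$, draw a partner $P^s$ from $\pi_{Z^s}(\cdot\mid Y)$. Let
$$\Gamma(x,y)=|x-y|^2-\psi_Z(x)-\phi_Z(y)\ge0.$$
Expanding the squares gives
$$\Gamma(P^0,\tilde Y)+\Gamma(P^t,\tilde Y')=\Gamma(P^0,\tilde Y')+\Gamma(P^t,\tilde Y)-2\langle P^0-P^t,\tilde Y-\tilde Y'\rangle.$$
With $\underline S=\min(S^0,S^t)$ and $u_-=\max(-u,0)$, it follows that
$$S^0\Gamma(P^0,\tilde Y)+S^t\Gamma(P^t,\tilde Y')\ge2\underline S\,\langle P^0-P^t,\tilde Y-\tilde Y'\rangle_-.$$

Take expectations. The terms containing $\phi_Z$ vanish. The variable $S^s$ has mean $m$ and is independent of $(P^s,Y,\tilde Y,\tilde Y')$. Also $\mathbb E\int\psi_Z\,d\mu^0=mU(\gamma)$. The left side therefore has mean
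$$2m\big(\mathbb E|X-\tilde Y|^2-U(\gamma)\big)+\mathbb E\int\psi_Z\,d(\mu^0-\mu^t).$$
Lemma 3 and the symmetry between $\tilde Y$ and $\tilde Y'$ give
$$U(\gamma)\le\mathbb E|X-\tilde Y|^2+\frac{t^2}2\mathcal E(\gamma)-\frac1{2m}\mathbb E\big[\underline S\,|\langle P^0-P^t,\tilde Y-\tilde Y'\rangle|\big].\tag{6}$$

Now condition on $(Y,\tilde Y,\tilde Y')$ and put $\Lambda^s=\langle P^s-\bar x(Y),\tilde Y-\tilde Y'\rangle$. This variable is centered, has the law of $\Lambda$, and is independent of $S^s$. We have
$$|S^0\Lambda^0-S^t\Lambda^t|\le\underline S\,|\Lambda^0-\Lambda^t|+|S^0-S^t|\max(|\Lambda^0|,|\Lambda^t|).$$
Apply Lemma 2(1) to $S^s\Lambda^s$, and bound the last term by Cauchy–Schwarz and Lemma 2(2). Conditionally,
$$\mathbb E\big[\underline S\,|\Lambda^0-\Lambda^t|\big]\ge\frac{tm}{72}\mathbb E|\Lambda|-t\sqrt{2m\,\mathbb E\Lambda^2}.$$
Average this inequality, use the concavity of the square root, and substitute in (6). ∎

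### A.3 Geometric estimates

Constants in this section depend only on $\kappa$.

**Lemma 4 (Long displacements are not isolated).** *Let $\alpha_\star$ be $\kappa$-regular with support $\mathcal M$. Let $(\psi,\phi)$ be continuous optimal potentials on $\Omega$ for a pair $(\nu,\gamma)$, and put $\Gamma(x,y)=|x-y|^2-\psi(x)-\phi(y)\ge0$. There is a function $H$ with*
$$\|H\|_{L^2(\alpha_\star)}\le C\big(W_2(\alpha_\star,\nu)+W_2(\nu,\gamma)\big)$$
*such that, for all $x,y\in\Omega$ and $z\in\mathcal M$,*
$$|x-y|\le C\Big[\sqrt{\Gamma(x,y)}+\operatorname{dist}(x,\mathcal M)+\operatorname{dist}(y,\mathcal M)+\min(|z-x|,|z-y|)+H(z)\Big].$$

*Proof.* Define the $1$-Lipschitz function
$$\theta(z)=\min\{|z-x'|+|x'-y'|:\Gamma(x',y')=0\}.$$
Gluing optimal plans shows that $\|\theta\|_{L^2(\alpha_\star)}\le W_2(\alpha_\star,\nu)+W_2(\nu,\gamma)$. Let $H$ be the Hardy–Littlewood maximal function of $\theta$ with respect to $\alpha_\star$. The maximal operator of a doubling measure is bounded on $L^2$, with norm depending only on the doubling constant (Heinonen, 2001, Theorem 2.2). This proves the bound on $H$.

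Put $r=|x-y|$ and $\delta=1/(300\kappa)$. We may assume that $\Gamma(x,y)<r^2/2$, that $x$ and $y$ are within $\delta r$ of $\mathcal M$, and that $z$ is within $r$ of one of them. Otherwise the claim is immediate.

Join nearest points of $\mathcal M$ to $x$ and $y$ by a path of length at most $2\kappa r$. Subdivide it by points $o_0,\dots,o_n$ at spacing at most $\delta r$, with $n=\lceil2\kappa/\delta\rceil$.

Suppose that $\theta(o_i)\le2\delta r$ for every $i$. Then there are $x_i,y_i$ within $2\delta r$ of $o_i$ with $\psi(x_i)+\phi(y_i)=|x_i-y_i|^2\ge0$. Sum the dual constraints over the pairs $(x,y_0)$, $(x_i,y_{i+1})$ for $i<n$, and $(x_n,y)$. This gives
$$\psi(x)+\phi(y)\le(n+2)(5\delta r)^2\le r^2/4,$$
contradicting $\Gamma(x,y)<r^2/2$.

Hence $\theta(o_i)>2\delta r$ for some $i$, and $\theta\ge\delta r$ on $B(o_i,\delta r)$. Since
$$B(o_i,\delta r)\subset B(z,5\kappa r)\subset B(o_i,9\kappa r),$$
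doubling gives $H(z)\ge r/C$. ∎

**Lemma 5.**

1. *For every $\alpha$ and $\gamma$, we have $\mathcal E(\gamma)\le8\rho$.*
2. *In case (a), $\mathcal E(\gamma)\le C\epsilon\,\big(\epsilon+\Delta+W_2(\alpha,\gamma)\big)$.*
3. *Let $(X,Y)$ follow an optimal Dirichlet plan for $\beta$, and set $Q=\mathbb E\big[(\mathbb E[\,|X-Y|\mid Y])^2\big]$. In cases (a) and (b),*
$$U(\beta)\le C\big(Q+\mathcal E(\beta)+\Delta^2\big).$$

*Proof.* Consider a tilted law, say of $G_1$. By Jensen's inequality,
$$\mathbb E^*D_1\le\mathbb E\frac1{1+G_2+\dots+G_m}\le\frac3m.$$
Write $\nu_Z=D_1\delta_{X_1}+(1-D_1)\nu_-$. The law of $\nu_-$ is unaffected by the tilt. Moreover $W_1(\nu_Z,\nu_-)\le D_1$, and Proposition 1 gives
$$\mathbb E^*W_2^2(\nu_Z,\nu_-)\le2\operatorname{Var}\alpha\;\mathbb E^*D_1\le m\epsilon^2\,\mathbb E^*D_1.$$
Comparing the tilted and original laws through $\nu_-$, and using $\mathbb ED_1=1/m$, we obtain
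$$\mathbb E^*\sup_f\int f\,d(\alpha-\nu_Z)\le4\rho,\qquad\mathbb E^*W_2^2(\nu_Z,\alpha)\le16\epsilon^2.\tag{7}$$

(1) We have $\psi_Z=|\cdot|^2-2f$ with $f$ convex and $1$-Lipschitz. The integral of $|\cdot|^2$ against $\nu_Z-\alpha$ has mean zero. Apply (7).

(2) Put $w=W_2(\nu_Z,\alpha)$. Couple $X\sim\alpha$ optimally with $X'\sim\nu_Z$ and with $X_\star\sim\alpha_\star$. Let $y\in\Omega$ attain the minimum defining $\psi_Z(X)$. Then
$$\psi_Z(X')-\psi_Z(X)\le|X-X'|^2+2|X-X'|\,|X-y|.$$
Since $\mathcal M=\Omega$, Lemma 4 for $(\nu_Z,\gamma)$ gives $|X-y|\le C(|X-X_\star|+H(X_\star))$. By Cauchy–Schwarz,
$$\int\psi_Z\,d(\nu_Z-\alpha)\le Cw\big(w+\Delta+W_2(\alpha,\gamma)\big).$$
Take expectations and use (7).

(3) Write $U=U(\beta)$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Using fresh randomness, couple $X'$ optimally with $X_\star\sim\alpha_\star$. Lemma 4 for $(\alpha,\beta)$ gives
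$$|X-Y|\le C\big[\sqrt{\Gamma(X,Y)}+\operatorname{dist}(X,\mathcal M)\big]+C\big[|X_\star-Y|+H(X_\star)\big].$$
We have $\mathbb E\Gamma(X,Y)=U-W_2^2(\alpha,\beta)\le\mathcal E(\beta)$. Thus the first bracket has $L^2$ norm at most $\sqrt{\mathcal E(\beta)}+\Delta$. The second has norm at most $C(\sqrt U+\Delta)$ and is independent of $X$ given $Y$. Multiplying by $|X-Y|$ and taking expectations yields
$$U\le C\sqrt U\big(\sqrt{\mathcal E(\beta)}+\Delta\big)+C\sqrt Q\big(\sqrt U+\Delta\big).$$
Since $Q\le U$, the claim follows on dividing by $\sqrt U$. ∎

### A.4 Descent inequality

**Proof of Theorem 2.** Write $U=U(\beta)$ and $U^+=U(\beta^+)$. Put
$$\xi=X-\bar x(Y),\qquad V=\mathbb E|\xi|^2,\qquad A=\mathbb E|\bar x(Y)-Y|^2,$$
so that $U=V+A$. Let $X',X''$ be further conditionally independent copies of $X$ given $Y$. Apply Proposition 3 with
$$\tilde Y=Y+\eta(X'-Y),\qquad\tilde Y'=Y+\eta(X''-Y).$$
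Then $\gamma=\beta^+$, $\Lambda=\eta\langle\xi,\xi'-\xi''\rangle$, and
$$\mathbb E|X-\tilde Y|^2=(1+\eta^2)U-2\eta A,\qquad\mathbb E\sqrt{\mathbb E[\Lambda^2\mid Y]}\le\sqrt2\,\eta V.$$
Conditionally on $Y$, with the convention $0/0=0$,
$$\mathbb E|\langle\xi,\xi'-\xi''\rangle|\ge\mathbb E|\langle\xi,\xi'\rangle|\ge\mathbb E\frac{\langle\xi,\xi'\rangle^2}{|\xi||\xi'|}=\Big\|\mathbb E\frac{\xi\xi^\top}{|\xi|}\Big\|_F^2\ge\frac{(\mathbb E|\xi|)^2}d.$$
Also $Q\le2A+2\,\mathbb E\big[(\mathbb E[\,|\xi|\mid Y])^2\big]$. Since $t\le1$, these estimates give
$$U^+\le(1+\eta^2)U-\frac{\eta t}{288d}\,Q+\frac{\eta tV}{\sqrt m}+\frac{t^2}2\mathcal E(\beta^+).\tag{8}$$

We use two further facts. The coupling $(X',\tilde Y)$ shows that $W_2(\alpha,\beta^+)\le(1-\eta)\sqrt U$. Also, whenever $0<\ell\eta\le1$, the interval $[\ell\eta,2\ell\eta]$ contains the reciprocal of a positive integer.

*Cases (a) and (b).* Take $e=C(\epsilon+\Delta)$ in case (a), and $e^2=8\rho+\Delta^2$ in case (b). Lemma 5, Proposition 1 and the bound $V\le\min(U,\operatorname{Var}\alpha)$ give
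$$\Delta\le e,\qquad V/\sqrt m\le e\sqrt U,\qquad\mathcal E(\gamma)\le e\big(e+W_2(\alpha,\gamma)\big)\ \text{ for all }\gamma.$$
By Lemma 5(3), $Q\ge U/C-2e(e+\sqrt U)$. Thus, for some $c=c(d,\kappa)>0$, inequality (8) becomes
$$U^+\le(1+\eta^2-c\eta t)\,U+2(\eta t+t^2)\,e(e+\sqrt U).$$
Set $\ell=3/c$. If $\ell\eta\le1$, choose $t\in[\ell\eta,2\ell\eta]$. Young's inequality gives
$$U^+\le(1-2\eta^2)U+C\eta^2e(e+\sqrt U)\le(1-\eta^2)U+C'\eta^2e^2.$$
If $\ell\eta>1$, then (5) gives
$$U^+\le\big((1-\eta)\sqrt U+e\big)^2\le(1-\eta)U+e^2/\eta\le(1-\eta^2)U+\ell^3\eta^2e^2.$$
This proves case (b). It also proves case (a), because $\epsilon^2\le4U^\star$.

*Case (c).* Put $\delta=(d^2\rho)^{1/3}$. If $\delta>1$, let $t\to0$ in (8) and use $U\le1$. So assume $\delta\le1$.

Since $|X-Y|\le1$, we have $Q\ge U^2$. Moreover,
$$V/\sqrt m\le U\sqrt\rho\le\frac{U^2}{576d}+144d\rho.$$
By (8) and Lemma 5(1),
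$$U^+\le(1+\eta^2)U-\frac{\eta t}{576d}U^2+(144d\eta t+4t^2)\rho.$$
Set $\ell=576d/\delta$, so that $\ell^2\rho=576^2\delta$. If $\ell\eta\le1$, choose $t\in[\ell\eta,2\ell\eta]$ and use $U^2/\delta\ge2U-\delta$. This gives $U^+\le(1-\eta^2)U+C\eta^2\delta$. If $\ell\eta>1$, then (5) gives
$$U^+\le(1-\eta)^2U+8\rho\le(1-\eta^2)U+8\eta^2\ell^2\rho,$$
which has the same form. ∎

### A.5 Finitely many particles

**Proof of Theorem 1.** Condition on the current empirical distribution $\beta$, and let $\beta+\chi$ be the next one. At most $km$ particles move, and their total displacement is at most $\eta km$.

The measure $\chi$ has total variation norm at most $2km/N$, and $h$ is $(2/m)$-Lipschitz in each argument. Hence the second derivative of $s\mapsto U(\beta+s\chi)$ on $[0,1]$ is at most
$$m^2\cdot\frac{2km}N\cdot\frac2m\cdot\frac{\eta km}N.$$
Taylor's formula gives
$$U(\beta+\chi)\le U(\beta)+\int\Phi_\beta\,d\chi+\frac{2\eta k^2m^3}{N^2}.$$

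For a matched pair $(x,y)$, put $J(x,y)=\Phi_\beta(y+\eta(x-y))-\Phi_\beta(y)$. Then $|J|\le2\eta$. Let $n_j$ be the number of batches containing particle $j$. Its increment of $\Phi_\beta$ equals the sum of its values of $J$ if $n_j\le1$. Otherwise the two differ by at most $4\eta n_j$. Since $\mathbb E\sum_jn_j(n_j-1)\le k^2m^2/N$,
$$\mathbb E\int\Phi_\beta\,d\chi\le\frac{km}N\,\mathbb EJ+\frac{4\eta k^2m^2}{N^2},$$
where $J$ is evaluated at a uniformly chosen matched pair of one batch.

Now draw the particles of that batch with replacement, using the same assignment rule when they are distinct. A repetition has probability at most $m^2/(2N)$, so $\mathbb EJ$ changes by at most $2\eta m^2/N$. By Lemma 1, the matched pair now follows an optimal Dirichlet plan. By (3) and Theorem 2, the new mean of $J$ is
$$\int\Phi_\beta\,d(\beta^+-\beta)\le-\eta^2\big(U(\beta)-\Theta\big).$$
Collecting the errors and using $m\ge2$ gives
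$$\mathbb E\,U(\beta+\chi)\le U(\beta)-\frac{\eta^2km}N\Big(U(\beta)-\Theta-\frac{6km^2}{\eta N}\Big).$$
Iterate, and use $U(\beta_0)\le1$ and Proposition 1. ∎

**Proof of Corollary 1.** Take $\alpha_\star=\alpha$. For a convex body, use case (a).

For a submanifold, $\alpha(B(x,r))\le Cr^p$. Thus any $m$ balls of radius $cm^{-1/p}$ miss half the mass of $\alpha$, for a small constant $c$. By (1) and Proposition 1, $U^\star\ge\epsilon^2/4\ge c'm^{-2/p}$. Conversely, (5), Lemma 5(1) and Proposition 2 give $U^\star\le\epsilon^2\le8\rho\le Cm^{-2/p}$. Hence $\rho\le CU^\star$, and we use case (b).

In both settings, the conditions on $N$ and $T$ bound the last two terms of Theorem 1 by $7U^\star$. ∎

**Proof of Corollary 2.** The training distribution is the average of its subsamples of size $m$. Convexity therefore gives $\mathbb E\Delta^2\le\epsilon_\star^2$.

Among $2m$ draws from the training set, the expected number of repeated indices is at most $2m^2/n$. Replacing one repeated draw by a fresh sample from $\alpha_\star$ changes $h$ by at most $1/m$. Hence $\mathbb EU^\star\le\mathbb E\epsilon^2\le\epsilon_\star^2+2m/n$.

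Apply Theorem 1 conditionally on the training set, and use $W_2^2(\alpha_\star,\beta_T)\le2\Delta^2+2U(\beta_T)$. ∎

### A.6 Gradient flow

**Lemma 6 (Lipschitz field).** *If $\beta$ has density at most $K$, then for all $y,y'\in\mathbb R^d$, all $\beta'$ and any rules for ties,*
$$|\bar x_\beta(y)-\bar x_{\beta'}(y')|\le2m\,(m!)^2K\,\big(|y-y'|+W_\infty(\beta,\beta')\big).$$

*Proof.* Use the same data batch for both problems. Couple the model batches, with $Y_1=y$ and $Y_1'=y'$, so that every point moves by at most $\delta=|y-y'|+W_\infty(\beta,\beta')$.

Fix the data and two permutations $\sigma,\sigma'$, and put $v_j=X_{\sigma(j)}-X_{\sigma'(j)}$. If these permutations are optimal for the two problems, then
$$0\le\sum_j\langle v_j,Y_j\rangle\le\delta\sum_j|v_j|.$$
Suppose $v_1\ne0$. Since $\sum_jv_j=0$, some $i\ge2$ satisfies $0<\sum_j|v_j|\le2m|v_i|$. Given the other $Y_j$, the display confines $Y_i$ to a slab of width at most $2m\delta$. This has probability at most $2m\delta K$. Sum over the pairs of permutations, and use that any two partners are within distance $1$. ∎

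The function $\frac12(|y|^2-\Phi_\beta(y))$ is an average of maxima of affine functions, and $\bar x_\beta(y)$ is one of its subgradients. When $\beta$ has a bounded density, Lemma 6 therefore gives
$$\Phi_\beta\in C^{1,1},\qquad\nabla\Phi_\beta(y)=2(y-\bar x_\beta(y)),\qquad\operatorname{div}\bar x_\beta\ge0 .$$
Set
$$A(\beta)=\int|\bar x_\beta(y)-y|^2\,d\beta(y),\qquad I(\beta)=\int\operatorname{div}\bar x_\beta\,d\beta.$$

**Lemma 7 (Error, speed and expansion).** *If $\beta$ has a bounded density, then*
$$W_1(\alpha,\beta)\le\sqrt{A(\beta)}+1000\sqrt{\rho\,I(\beta)}+250\sqrt\rho.$$

*Proof.* Let $(X,Y)$ follow an optimal Dirichlet plan. We apply Proposition 3 and Lemma 5(1) in a convex neighborhood of $\Omega$ of diameter less than $1$, so that small perturbations are allowed.

First take $\tilde Y=Y+sv(Y)$ with $v$ bounded. Inequality (3) and Proposition 3, with $t\to0$, give
$$\mathbb E[\Phi_\beta(\tilde Y)-\Phi_\beta(Y)]\le\mathbb E|X-\tilde Y|^2-\mathbb E|X-Y|^2 .$$
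This holds for both signs of $s$. Comparing first-order terms shows that $\mathbb E[X\mid Y]=\bar x_\beta(Y)$.

Next take $\tilde Y=Y+s\xi$, with $\xi$ independent and uniform on $\{-1,1\}^d$. Then $\mathbb E|X-\tilde Y|^2=U(\beta)+ds^2$. Rademacher's theorem and dominated convergence give
$$\mathbb E[\Phi_\beta(\tilde Y)-\Phi_\beta(Y)]=s^2\big(d-I(\beta)\big)+o(s^2).$$
Put $r=\mathbb E|X-\bar x_\beta(Y)|$. Jensen's and Khintchine's inequalities give $\mathbb E|\Lambda|\ge sr/\sqrt3$, while $\mathbb E[\Lambda^2\mid Y]\le2s^2$.

Fix $\lambda>0$, take $s=t/\lambda$, and let $t\to0$. Combining (3), Proposition 3 and Lemma 5(1) yields
$$I(\beta)\ge\lambda\Big(\frac r{250}-\frac1{\sqrt m}\Big)-4\lambda^2\rho.$$
Optimizing in $\lambda$ gives $r\le1000\sqrt{\rho I(\beta)}+250/\sqrt m$. Finally, $W_1(\alpha,\beta)\le\mathbb E|X-Y|\le r+\sqrt{A(\beta)}$ and $1/m\le\rho$. ∎

**Proof of Theorem 3.** Let $K$ bound the initial density. Consider the $W_\infty$-continuous curves starting at $\beta_0$ whose density at time $\tau$ is at most $Ke^{d\tau}$.

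For such a curve, the field $\bar x_{\beta_\tau}(y)-y$ is Lipschitz and has divergence at least $-d$. Its flow preserves $\Omega$, because $\bar x_{\beta_\tau}$ takes values in this convex set. Transporting $\beta_0$ along the flow therefore gives another curve of the same class. By Lemma 6 and Grönwall's inequality, this map is a contraction on each bounded time interval for an exponentially weighted uniform $W_\infty$ distance. This gives existence. The same estimate gives uniqueness among solutions with locally bounded densities.

At each time, partners are almost surely unique, by the proof of Lemma 6 with $\delta=0$. Differentiating under the expectation gives $\frac d{d\tau}U(\beta_\tau)=-2A(\beta_\tau)$.

Let $H_\tau$ be the relative entropy of $\beta_\tau$ with respect to the uniform distribution on $\Omega$. Liouville's formula for Lipschitz flows gives
$$H_T=H_0+\int_0^T\big(d-I(\beta_\tau)\big)\,d\tau .$$
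Since $0\le U\le1$ and $H_T\ge0$,
$$\int_0^TA(\beta_\tau)\,d\tau\le\frac12,\qquad\int_0^TI(\beta_\tau)\,d\tau\le d\,T+H_0.$$
Square the inequality of Lemma 7 and integrate over $[0,T]$. ∎
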